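# Declawing a graph: knot inequalities and an approximation ratio below four

Claude

*Autonomous unpublished manuscript*

**Abstract**

A *claw* is an induced copy of $K_{1,3}$. Given a graph with nonnegative vertex weights, the *Graph Declawing Problem* (GDP) asks for a lightest set of vertices that meets every claw. This work examines the worst-case strength of linear relaxations of the GDP. We show that the known star, lantern, and binary star inequalities leave the integrality gap on general graphs at its trivial value 4. We then introduce *knot inequalities*, each supported on at most eleven vertices, and prove that adding them to the claw inequalities lowers the gap to at most $26/7<3.72$. The proof gives a deterministic polynomial-time $26/7$-approximation algorithm, to our knowledge the first with ratio below 4 on general graphs. No family of inequalities of bounded support has gap below 3.

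**Keywords** Graph declawing problem · Claw-free graphs · Integrality gap · Approximation algorithms

## 1 Introduction

Let $G$ be a graph with nonnegative rational vertex weights $w$. A *claw* of $G$ is a set of four vertices inducing $K_{1,3}$, and a set of vertices is *claw-free* if it contains no claw. In the *Graph Declawing Problem* (GDP) one deletes a set of minimum weight so that the remaining vertices are claw-free. The problem is NP-hard by the theorem of Lewis and Yannakakis (1980).

Fragoso et al. (2021) begin the polyhedral study of the GDP. They strengthen the claw inequalities with star, lantern, and binary star inequalities, and report large computational gains from the stars. Their experiments suggest a question that does not seem to have been studied. Do these inequalities improve the relaxation in the worst case, and if not, which inequalities do?

The question is tied to approximation. The GDP is a hitting set problem with sets of size four, so it has a 4-approximation (Hochbaum 1982). This is the ratio for general graphs recorded by Bonomo-Braberman et al. (2020), Hsieh et al. (2022), and Mishra (2023). Kumar et al. (2014) obtain ratio 3 on bipartite graphs. Assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, hitting all triangles cannot be approximated within a constant below 3 (Guruswami and Lee 2017; Brüstle et al. 2020). This bound passes to the GDP by complementing the graph and adding a heavy universal vertex.

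More is known for other forbidden subgraphs. For induced copies of $K_{1,2}$, Aprile et al. (2023) give a 2-approximation and determine how well linear relaxations can perform. Brüstle et al. (2020) beat the trivial ratio $|V(H)|$ for hitting the not necessarily induced copies of any tree $H$ with at least three vertices. For induced copies they show, under the assumptions above, that the trivial ratio is optimal whenever $H$ or its complement is 2-connected. Neither result covers induced claws.

We prove that all the inequalities of Fragoso et al. together still have integrality gap 4 (Theorem 1). Our main result is that a new family, the knot inequalities, reduces the gap to at most $26/7$ and yields an algorithm with this ratio (Theorem 5). It rests on a structural statement: a graph without knots has a claw-free set carrying at least $1/14$ of its weight (Theorem 4).

Some of the tools are borrowed. Knot inequalities are $\{0,\frac12\}$-cuts in the sense of Caprara and Fischetti (1996). The rounding scheme, which combines complementary slackness with a large feasible set, is due to Aharoni et al. (1996) and Krivelevich (1997), and is also used by Brüstle et al. (2020). Rounding followed by a decomposition into layers appears in the work of Mnich et al. (2016) on tournaments. The new part is the choice of inequalities and the analysis of the graphs that avoid them.

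Section 2 gives lower bounds on integrality gaps. Section 3 introduces knot inequalities, and Section 4 proves the structural theorem. Section 5 presents the algorithm and compares general graphs with interval graphs. Section 6 lists open questions.

## 2 Relaxations of the graph declawing polytope

We write $(v;a,b,d)$ for a claw with center $v$ and leaves $a,b,d$. We use deletion variables $y_v$, which correspond to $1-x_v$ in Fragoso et al. (2021). The *GDP polytope* is then the convex hull of the incidence vectors of the sets that meet every claw.

The *integrality gap* of a relaxation is the supremum of the ratio between the optimum of the GDP and the optimum of the relaxation, over all weighted graphs for which the former is positive.

### 2.1 Claw, star, lantern, and binary star inequalities

The *claw inequality* of a claw $Q$ is $y(Q)\ge1$. An induced $K_{1,k}$ with $k\ge3$, center $c$, and leaf set $I$ gives the *star inequality*

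$$y(I)+(k-2)y_c\ge k-2. \tag{1}$$

A lantern or binary star is a union of two stars, the larger of which has at least four leaves. All we need about their inequalities is that they arise only in graphs with an induced $K_{1,4}$.

**Theorem 1** *The relaxation given by $0\le y\le1$ and all claw, star, lantern, and binary star inequalities has integrality gap exactly 4, even for unit weights.*

*Proof* For any feasible $y$, the vertices with $y_v\ge1/4$ meet every claw. So the gap is at most 4.

Let $G$ have vertex set $\{1,\dots,m\}^3$, two vertices being adjacent when they differ in exactly one coordinate. Each neighborhood consists of three cliques with no edges between them, so $G$ has no induced $K_{1,4}$. Hence $y\equiv1/4$ is feasible, with value $m^3/4$.

Each vertex of a claw-free set is the only member of that set on one of its three axis-parallel lines. There are $3m^2$ such lines, so at least $m^3-3m^2$ vertices must be deleted. The ratio tends to 4 as $m$ grows. □

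### 2.2 Inequalities of bounded support

The next bound is the polyhedral counterpart of the reduction from triangles mentioned in the introduction.

**Theorem 2** *For each fixed $k\ge4$, the relaxation given by all valid inequalities with at most $k$ nonzero coefficients has integrality gap at least 3.*

*Proof* Let $\varepsilon>0$. Erdős and Hajnal (1966) construct a 3-uniform hypergraph, on $n$ vertices say, with no cycle of length at most $k$ and in which every set of at least $\varepsilon n$ vertices contains an edge. Join two of its vertices when no hyperedge contains both, add a set $K$ of $n$ universal vertices, and use unit weights.

The independent triples of this graph are exactly the hyperedges. A solution therefore contains $K$ or meets every hyperedge, and has at least $(1-\varepsilon)n$ vertices.

Put $y=0$ on $K$ and $y=1/3$ elsewhere. If $|W|\le k$, the hyperedges inside $W$ form no cycle. So $W\setminus K$ has a 3-coloring in which each of them receives all three colors. Each color class, together with all vertices outside $W$, is a solution, and the average of these three solutions agrees with $y$ on $W$. Thus $y$ satisfies every valid inequality supported on $W$, and its value is $n/3$. □

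## 3 Inequalities derived from knots

### 3.1 Knot inequalities

**Definition 1** A *knot* is a list of $r\in\{3,5\}$ claws, with repetitions allowed, whose symmetric difference has at most two vertices. A graph with no knot is *knot-free*.

**Theorem 3** *Consider a knot of $r$ claws, and let $m_v$ be the number of them that contain $v$. The corresponding knot inequality is*

$$\sum_v\left\lceil \frac{m_v}{2}\right\rceil y_v\ \ge\ \frac{r+1}{2}. \tag{2}$$

*Then:*

1. *Inequality (2) is valid for the GDP polytope and involves at most eleven vertices.*
2. *Every vector satisfying (2) has a coordinate that is at least $3/11$.*

*Proof* 1. Add the $r$ claw inequalities, divide by two, round the coefficients up, and then round the right-hand side up. This gives (2). The numbers $m_v$ add up to $4r$ and at most two of them are odd, so the coefficients of (2) add up to at most $2r+1\le11$.

2. Some coordinate is at least $(r+1)/(4r+2)$, which equals $2/7$ or $3/11$. □

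For example, take a triangle $abc$ with pendant vertices $a_1,a_2$ at $a$ and $b_1,b_2$ at $b$. The claws $(a;b,a_1,a_2)$, $(a;c,a_1,a_2)$, and $(b;c,b_1,b_2)$ form a knot. Its inequality says that at least two of the seven vertices are deleted. This graph is an induced subgraph of the graph in Theorem 1 when $m\ge3$, and the inequality cuts off $y\equiv1/4$.

### 3.2 Formulation

Our relaxation is the linear program

$$
\begin{aligned}
\mathcal K(G,w):\quad \min\ & \textstyle\sum_v w_vy_v\\
\text{s.t. }\ & y(Q)\ge1 &&\text{for all claws } Q,\\
& \text{inequality (2)} &&\text{for all knots},\\
& y\ge0.
\end{aligned}
$$

For a graph with $n$ vertices it has $O(n^{11})$ distinct constraints, so it can be solved in polynomial time. The bounds $y\le1$ will not be needed.

## 4 Claw-free sets in knot-free graphs

**Theorem 4** *Let $G$ be a knot-free graph with nonnegative weights $w$. Then a claw-free set of weight at least $w(V(G))/14$ can be found in deterministic polynomial time.*

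Throughout this section $G$ is knot-free. We may treat its components separately, so we also assume that it is connected.

### 4.1 Interchangeable vertices

**Definition 2** Vertices $u$ and $v$, possibly equal, are *interchangeable*, written $u\approx v$, if there is a set $T$ of three vertices such that $T\cup\{u\}$ and $T\cup\{v\}$ are claws. We say that these two claws *witness* $u\approx v$. Vertices $u$ and $v$ are *close* if $u\approx z\approx v$ for some vertex $z$.

Interchangeable vertices are close. The two claws witnessing $u\approx v$ have symmetric difference $\{u\}\triangle\{v\}$.

**Lemma 1** *The following hold:*

1. *No claw contains two distinct close vertices.*
2. *$G$ has no induced $K_{1,4}$.*

*Proof* 1. Suppose that a claw $Q$ contains distinct vertices $u,v$ with $u\approx z\approx v$. Then $Q$ and the four witnessing claws have symmetric difference $Q\setminus\{u,v\}$, so they form a knot.

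2. Two leaves of an induced $K_{1,4}$ are interchangeable and lie in a common claw. □

### 4.2 Claws inside a layer

Fix a root $\rho$, and let $L_i$ be the set of vertices at distance $i$ from it. Until the end of Lemma 4, fix $i\ge2$ and put $L=L_i$ and $P=L_{i-1}$.

For $p\in P$, let $C_p=N(p)\cap L$. Let $B_p$ consist of the vertices of $C_p$ that are nonadjacent to some other vertex of $C_p$. Choose a neighbor $g_p$ of $p$ in $L_{i-2}$. Since $g_p$ has no neighbor in $L$,

$$(p;a,b,g_p)\text{ is a claw for all distinct nonadjacent }a,b\in C_p. \tag{3}$$

**Definition 3** A vertex $u\in C_p$ is a *double* of $p$ if $L$ contains a claw $(c;u,s,t)$ with $c\in C_p$ and $s,t\notin C_p$. The set of doubles of $p$ is denoted by $D_p$.

In this situation $(c;p,s,t)$ is also a claw. Hence $u\approx p$ for every $u\in D_p$.

**Lemma 2** *Let $p\in P$. Then:*

1. *$D_p\cap B_p=\emptyset$. That is, a double of $p$ is adjacent to all other vertices of $C_p$.*
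2. *Every claw in $L$ with center $v\in C_p$ has one of two types with respect to $p$:*
   - *Type I: exactly one leaf is in $C_p$. This leaf is in $D_p$, and $v\notin D_p$.*
   - *Type II: exactly two leaves are in $C_p$. These leaves are in $B_p$, and $v\notin B_p$.*

*Proof* 1. By (3), each vertex of $B_p$ lies in a claw with $p$. By Lemma 1, it is not interchangeable with $p$.

2. Let the claw be $(v;a,b,d)$. If no leaf is in $C_p$, then $\{v,a,b,d,p\}$ induces $K_{1,4}$. If all three are, then $\{p,a,b,d,g_p\}$ does.

Suppose that $a$ is the only leaf in $C_p$. Then $a\in D_p$ by definition. The claw $(v;p,b,d)$ contains $v$ and $p$, so $v\notin D_p$.

Suppose that $a$ and $b$ are the leaves in $C_p$. Then $a,b\in B_p$. If $v$ were nonadjacent to another vertex $v'\in C_p$, the claws

$$(v;a,b,d),\qquad(p;a,b,g_p),\qquad(p;v,v',g_p)$$

would have symmetric difference $\{d,v'\}$ and form a knot. So $v\notin B_p$. □

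In particular, deleting $D_p$ destroys every claw of $L$ centered in $B_p$. The difficulty is that a vertex can belong to $B_p$ and also be a double of many other vertices of $P$. We therefore need to control how the sets $D_p$ overlap.

### 4.3 The link graph

**Definition 4** Let $X$ be the set of centers of claws contained in $L$. The *link graph* $\Gamma$ is the bipartite graph on $P\cup X$ in which $p\in P$ is joined to the vertices of $D_p\cap X$.

The word "adjacent" will always refer to $G$.

**Lemma 3** *Let $p_0\in P$, and let $(z;a,b,d)$ be a claw in $L$ with $z\in D_{p_0}$ and $a,b\in C_{p_0}\cap X$. Then $a$ and $p_0$ lie in different components of $\Gamma$.*

*Proof* As $a,b\in X$, there are claws $(a;e,s,t)$ and $(b;e',s',t')$ in $L$. As $a,b\in B_{p_0}$, both have Type I with respect to $p_0$. We label their leaves so that $s,t,s',t'\notin C_{p_0}$. Define

$$Z=\{q\in P:\ a,b\in C_q\ \text{ and }\ s,t,s',t'\notin C_q\}.$$

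Then $p_0\in Z$. We will prove the following statement.

$$\text{If } p\in Z,\ q\in P\setminus\{p\},\text{ and } u\in D_p\cap D_q\cap X,\text{ then } q\in Z. \tag{4}$$

This suffices. By (4), every vertex of $P$ in the component of $p_0$ belongs to $Z$. For each $q\in Z$ we have $a\in B_q$, and so $a\notin D_q$. Hence $a$ is not in that component.

Let $p,q,u$ be as in (4), and put $g=g_p$. Since $p\approx u\approx q$, no claw contains two of $p,q,u$. Since $(a;p,s,t)$ and $(b;p,s',t')$ are claws, $p\approx e$ and $p\approx e'$. By Lemma 2, $e,e'\in C_p$.

We have $a,b\in B_p$, so $u$ is distinct from and adjacent to both. Then $q$ is adjacent to $a$ or $b$, since otherwise $(u;q,a,b)$ is a claw. The roles of $(a;e,s,t)$ and $(b;e',s',t')$ in (4) are symmetric, so we assume that $q$ is adjacent to $a$.

a) *The vertex $q$ is not adjacent to both $s$ and $t$, nor to both $s'$ and $t'$.* If $s,t\in C_q$, then $s,t\in B_q$, and so $u$ is adjacent to both. This gives a claw $(u;p,s,t)$ containing $u$ and $p$. The same argument applies to $s',t'$.

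b) *The vertices $p$ and $q$ are adjacent.* By a), some $f\in\{s,t\}$ is nonadjacent to $q$. If $p$ and $q$ were nonadjacent, $(a;p,q,f)$ would be a claw containing both.

c) *We may assume that $q$ is adjacent to $g$.* Suppose it is not. A vertex $c\in C_p\setminus C_q$ would give a claw $(p;q,c,g)$, so $C_p\subseteq C_q$. Thus $a,b\in B_q$ and $e,e'\in C_q$. The claws $(a;e,s,t)$ and $(b;e',s',t')$ then have Type I with respect to $q$, and $q\in Z$ as required.

d) *We have $p\approx q$.* As $u\in X$, there is a claw $(u;u_1,u_2,u_3)$ in $L$. It has Type II with respect to both $p$ and $q$. Say $u_1,u_2\in C_p$. If also $u_1,u_2\in C_q$, then $(p;u_1,u_2,g)$ and $(q;u_1,u_2,g)$ witness $p\approx q$. Otherwise we may assume that $u_1,u_3\in C_q$. The claws

$$(p;u_1,u_2,g),\qquad(q;u_1,u_3,g),\qquad(u;u_1,u_2,u_3)$$

have symmetric difference $\{p,q,u,u_1\}$. Adding the two claws that witness $u\approx p$ reduces it to $\{q,u_1\}$, which gives a knot.

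e) *The vertex $q$ is adjacent to neither $s$ nor $t$.* Otherwise, by a), we may assume that it is adjacent to $s$ and not to $t$. There are two cases.

- If $q$ is nonadjacent to $e$, then $(a;q,e,t)$ and $(a;s,e,t)$ witness $s\approx q$. By d), $s$ and $p$ are close. But both lie in the claw $(a;p,s,t)$.
- If $q$ is adjacent to $e$, then $(q;e,s,g)$ is a claw. It contains $q$ and $e$, which are close because $q\approx p\approx e$.

Both cases contradict Lemma 1.

f) *The vertex $q$ is adjacent to $b$.* Suppose it is not. By e), the claws $(a;q,s,t)$ and $(a;p_0,s,t)$ witness $q\approx p_0$. Since $p_0\approx z$, no claw contains both $q$ and $z$.

As $z\in C_{p_0}$, we have $z\notin\{s,t\}$. Some $f\in\{s,t\}$ is nonadjacent to $z$, since otherwise $(z;p_0,s,t)$ is a claw containing $z$ and $p_0$. It follows that $q$ is adjacent to $z$, since otherwise $(a;q,z,f)$ is a claw. In turn $q$ is adjacent to $d$, since otherwise $(z;q,b,d)$ is a claw. Now

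$$(p;a,b,g),\qquad(q;a,d,g),\qquad(z;a,b,d)$$

are claws with symmetric difference $\{p,q,z,a\}$. Adding the two claws that witness $p\approx q$ reduces it to $\{z,a\}$, which gives a knot.

By f), the argument in e) also applies to $(b;e',s',t')$. It shows that $q$ is adjacent to neither $s'$ nor $t'$. Hence $q\in Z$, and (4) is proved. □

### 4.4 Extracting a claw-free set

**Lemma 4** *A claw-free subset of $L$ of weight at least $w(L)/7$ can be found in deterministic polynomial time.*

*Proof* Call $p\in P$ a *guard* of $a\in X$ if $a\in B_p$ and the vertices $a,p$ lie in different components of $\Gamma$. Let $R$ be the set of vertices of $X$ that have a guard, and let $D=\bigcup_{p\in P}D_p$. Partition $L\setminus R$ into

$$A_1=L\setminus X,\qquad A_2=(X\setminus R)\cap D,\qquad A_3=(X\setminus R)\setminus D.$$

a) *$A_1$ is claw-free.* It contains no center of a claw of $L$.

b) *$A_2$ is claw-free.* The center of a claw in $A_2$ belongs to some $D_{p_0}$. So the claw has Type II with respect to $p_0$, and two of its leaves $a,b$ lie in $B_{p_0}\cap X$. By Lemma 3, $p_0$ is a guard of $a$. This contradicts $a\notin R$.

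c) *$A_3$ is claw-free.* A vertex of $A_3$ is isolated in $\Gamma$ and has no guard, so it lies in no set $B_p$. It lies in no set $D_p$ either. But the center of any claw in $L$ has a neighbor $p\in P$, and by Lemma 2 the claw has a leaf in $D_p\cup B_p$.

d) *$R$ has a claw-free subset of weight at least $w(R)/4$.* Fix a guard $p(a)$ for each $a\in R$. Color the components of $\Gamma$ red or blue, independently and uniformly, and put

$$F=\{a\in R:\ a\text{ is blue and }p(a)\text{ is red}\}.$$

Each $a\in R$ lies in $F$ with probability $1/4$. Suppose that $F$ contains a claw with center $a$. Since $a\in B_{p(a)}$, the claw has Type I with respect to $p(a)$, so it has a leaf $u\in D_{p(a)}$. As $u\in X$, it is joined to $p(a)$ in $\Gamma$. Thus $u$ is red, contradicting $u\in F$.

So $F$ is claw-free for every coloring. To obtain $w(F)\ge w(R)/4$ deterministically, color the components one at a time without decreasing the conditional expectation of $w(F)$.

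Let $M$ be the largest of the weights of $A_1,A_2,A_3,F$. Then $w(L)\le 3M+4M=7M$. □

*Proof of Theorem 4* We first find, in every layer, a claw-free set with at least $1/7$ of the weight of that layer. Lemma 4 does this for $i\ge2$, and $L_0$ is claw-free. If $L_1$ has no independent triple, it is claw-free too.

Otherwise let $T$ be an independent triple in $L_1$. For $t\in T$, let $W_t=L_1\setminus N[t]$. Let $W$ be the set of vertices of $L_1$ adjacent to all of $T$. These four sets cover $L_1$. An independent triple in $W_t$ would induce $K_{1,4}$ together with $t$ and $\rho$, so $W_t$ is claw-free. Any two vertices of $W$ are interchangeable, so $W$ is claw-free by Lemma 1. The heaviest of the four sets has weight at least $w(L_1)/4$.

No edge joins two distinct layers of the same parity. Hence the union of the sets chosen in even layers is claw-free, and so is the union of those chosen in odd layers. One of the two has weight at least $w(V(G))/14$. □

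## 5 Rounding the relaxations

### 5.1 General graphs

Algorithm 1 rounds the program $\mathcal K$. Line 3 sets aside vertices that need not be deleted. Lines 4–6 delete a vertex of large fractional value, if there is one. Otherwise lines 8–9 finish by means of Theorem 4.

**Algorithm 1: KNOT ROUNDING ALGORITHM**

```
1   S = ∅
2   while G has a claw do
3       remove from G all vertices that lie in no claw
4       y = an optimal solution of K(G, w)
5       if y_v ≥ 3/11 for some vertex v then
6           S = S ∪ {v};  G = G − v
7       else
8           F = the claw-free set of G given by Theorem 4
9           return S ∪ (V(G) \ F)
10  return S
```

**Theorem 5** *Let $G$ be any graph with nonnegative rational weights $w$. Then:*

1. *Algorithm 1 runs in deterministic polynomial time and returns a set that meets every claw of $G$.*
2. *The weight of this set is at most $26/7$ times the optimum of $\mathcal K(G,w)$.*

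*Consequently $\mathcal K$ has integrality gap at most $26/7$, and the weighted GDP has a $26/7$-approximation algorithm.*

*Proof* 1. If line 8 is reached, all coordinates of $y$ are below $3/11$. By Theorem 3 the current graph is knot-free, so Theorem 4 applies. Each iteration takes polynomial time and either removes a vertex or stops.

A claw of the input that loses no vertex in line 6 is never touched by line 3. It therefore survives until line 8. It is not contained in $F$, so it meets the output.

2. Let $\ell$ denote the optimum of $\mathcal K$ for the current graph. Line 3 does not change $\ell$.

In line 6, the restriction of $y$ to $G-v$ is feasible for $\mathcal K(G-v,w)$. So $\ell$ drops by at least $3w_v/11$. The weight added to $S$ is at most $11/3$ times this drop, and $11/3<26/7$.

Suppose that line 8 is reached. There are no knots, so the constraints are the claw inequalities and $y\ge0$. Every vertex $v$ lies in a claw, and hence $y_v>1-9/11>0$. Let $(\lambda_Q)$ be an optimal dual solution. Complementary slackness gives $w_v=\sum_{Q\ni v}\lambda_Q$ for every $v$, and therefore

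$$w(V(G))=4\sum_Q\lambda_Q=4\ell .$$

Line 9 thus adds weight at most $\frac{13}{14}\cdot4\ell=\frac{26}{7}\ell$. Summing over the iterations proves the bound. □

### 5.2 Interval graphs

Fragoso et al. (2021) also test their models on interval graphs. On this class, in contrast with Theorem 1, stars do improve the worst case. The two graph-theoretic ingredients below are close to those used by Gardi (2011) to partition interval graphs into proper interval subgraphs.

**Theorem 6** *On interval graphs with nonnegative weights:*

1. *The claw inequalities, with $0\le y\le1$, have integrality gap 4.*
2. *After the star inequalities with $k=4$ are added, the gap is at most 3.*

*Proof* 1. Take a complete ternary tree with $h$ levels, give weight $3^{-j}$ to the nodes at depth $j$, and join every node to all its descendants. This is the intersection graph of a nested family of intervals, and its total weight is $h$.

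The topmost members of a claw-free set have total weight at most 1. Below a topmost member $v$, the set has at most two nodes on each level, and these weigh at most $w_v$ in total. So a claw-free set weighs at most 2, and the optimum is at least $h-2$. The vector $y\equiv1/4$ has value $h/4$. The upper bound 4 follows as in Theorem 1.

2. Consider a connected interval graph with no induced $K_{1,4}$, rooted at the interval that ends first. Then $L_1$ is a clique. For $i\ge2$, the interval $p\in L_{i-1}$ that ends last meets every interval of $L_i$. An independent triple in $L_i$ would induce $K_{1,4}$ together with $p$ and $g_p$. So every layer is claw-free, and either the even layers or the odd layers form a claw-free set with at least half the weight.

Now run Algorithm 1 with threshold $1/3$, and with (1) for $k=4$ in place of (2). If all coordinates of $y$ are below $1/3$, then there is no induced $K_{1,4}$ and all coordinates are positive. In line 8, use the set just described in each component. As in Theorem 5, line 6 costs at most three times the drop in $\ell$, and line 9 costs at most $\frac12\cdot4\ell$. □

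## 6 Conclusions

On general graphs, star, lantern, and binary star inequalities do not improve the integrality gap of the claw relaxation. Knot inequalities lower it from 4 to at most $26/7$, and give an approximation algorithm with that ratio.

We do not claim that $26/7$ is tight: our results place the gap of $\mathcal K$ between 3 and $26/7$. Replacing $1/14$ by $1/12$ in Theorem 4 would give ratio $11/3$ with the same algorithm. It remains open whether the GDP has a 3-approximation, and whether the trivial ratio $k+1$ can be beaten for induced copies of $K_{1,k}$ with $k\ge4$. We have not tested knot inequalities computationally, and their use in a Branch-and-Cut algorithm would require faster separation than enumeration.
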